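\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\O{\mathcal{O}}
\def\Ber{\operatorname{Ber}}
\def\Poi{\operatorname{Poi}}
\def\OPT{\mathit{OPT}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\dn}[1]{\underline{#1}}

\begin{document}

\title{Tight Bounds for Any-Fit Algorithms in Stochastic Bin Packing of Bernoulli Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Any-Fit in Stochastic Bin Packing}
\institute{}
\maketitle

\begin{abstract}
A greedy scheduler starts a new machine only when the next task would raise the overflow probability of every running machine above $\alpha$.
Kanas and Rzadca showed that such Any-Fit algorithms have approximation ratio $\Omega(\alpha^{-1/2})$ on Bernoulli items.
We determine the asymptotic ratio of every Any-Fit algorithm up to an absolute constant factor, for all $\alpha\le 1/2$ and all limits $s_{\max}\le1$ on item sizes.
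The lower bound uses Bernoulli items, and the upper bound holds for arbitrary independent items in $[0,s_{\max}]$.
For fixed $s_{\max}$ the ratio is $\Theta(\alpha^{-\gamma})$, where $\gamma$ is an explicit step function with infinitely many jumps.
It equals $1/2$ at $s_{\max}=1$ and is below $1/4$ everywhere else.
For Bernoulli items with $s_{\max}=1$, First Fit has ratio $(1+o(1))\sqrt{2/\alpha}$ as $\alpha\to0$.
For every fixed $s_{\max}<1$, its ratio is polynomially smaller than that of Kanas and Rzadca's algorithm RPAP with the published parameters.
\end{abstract}

\section{Introduction}

A data center saves hardware by letting the peak demands of the tasks on a machine add up to more than its capacity. This works because peaks seldom coincide.
Stochastic Bin Packing (SBP)~\cite{bursty,goel} is the basic model of this practice.
Tasks are independent random items, machines are unit bins, and each bin may overflow with probability at most $\alpha$.

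The obvious way to pack is to open a bin only when the current item fits nowhere else. Algorithms that follow this rule, such as First Fit and Best Fit, are called Any-Fit. For deterministic items, all of them are 2-approximations~\cite{johnson}.

Kanas and Rzadca~\cite{kr} study Bernoulli items, which model tasks that alternate between idling and working at a fixed rate.
Their algorithm RPAP has ratio $\O(\alpha^{-1/(k+1)})$, where $k=\floor{1/s_{\max}}$ and $s_{\max}$ bounds the item sizes.
They also prove that every Any-Fit algorithm has ratio $\Omega(\alpha^{-1/2})$, using items almost as large as a bin.
Yet in their simulations a variant of First Fit, for which they have no guarantee, uses far fewer bins than RPAP.
This leaves open whether their lower bound is tight, what remains of it for smaller items, and whether RPAP is really safer than greedy packing.

\noindent\textbf{We prove the following results:}
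\begin{itemize}
\item We define an explicit quantity $\Delta=\Delta(\alpha,s_{\max})$ (Section~\ref{sec:traps}). For all $\alpha\le\frac12$ and $s_{\max}\le1$, every Any-Fit algorithm has ratio $\Theta(1/\Delta)$, with absolute constants. The lower bound needs only Bernoulli items (Section~\ref{sec:lower}). The upper bound allows any distributions on $[0,s_{\max}]$ (Section~\ref{sec:upper}).
\item We compute the exponent of $1/\alpha$ in this ratio for every fixed $s_{\max}$. We show that the ratio is bounded exactly when $s_{\max}\ln(1/\alpha)$ is. For Bernoulli items with $s_{\max}=1$ we find the leading constants of the best and the worst Any-Fit algorithm as $\alpha\to0$ (Section~\ref{sec:alpha}).
\item With the parameters prescribed in~\cite{kr}, the exponent $1/(k+1)$ of RPAP cannot be improved. The same guarantee for the combined algorithm RPAPC can: with an exact overflow test, its exponent is $1/((k+1)(k+2))$ (Section~\ref{sec:rpap}).
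\end{itemize}

\section{Related work}

For deterministic items, the effect of a size limit is classical. The asymptotic ratio of First Fit is $17/10$ for $k=1$ and $1+1/k$ for $k\ge2$~\cite{jdugg}.
For \emph{normal} items, Breitgand and Epstein~\cite{breitgand} give an online algorithm with a constant ratio, and Cohen et al.~\cite{cohen} prove a constant ratio for First Fit.
Goel and Indyk~\cite{goel} and Li and Yuan~\cite{li} give approximation schemes that relax the capacity or the overflow probability. We relax neither.

For \emph{Bernoulli} items, Kleinberg et al.~\cite{bursty} separate items into groups and reach the ratio $\O\big(\sqrt{\log\alpha^{-1}/\log\log\alpha^{-1}}\big)$.
Our lower bounds therefore concern greedy packing, and not all algorithms.
They also prove an $\Omega(\alpha^{-1/2})$ bound for packing by a single \emph{effective size}. Corollary~\ref{cor:effective} gives the tight form of that bound for every $s_{\max}$.

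\noindent\textbf{Relation to the proofs in~\cite{kr} and~\cite{bursty}:}
Our adversary extends the one in~\cite[Theorem~2]{kr}, which alternates a slowly growing random item with a shrinking deterministic one.
We replace the random item by a family of items whose sizes may differ.
Our weights are variants of the modified effective bandwidth $\min(s,sp\alpha^{-s})$ of~\cite{bursty}, and the idea of bounding such weights by inflating probabilities also comes from there.
Rounding to unit fractions goes back to the Harmonic algorithm~\cite{lee}.
The new ingredients are the exponent $s/(1+s)$, which handles all sizes at once, and the identification of the worst families up to a constant factor.

\section{Problem formulation and notation}

Items are independent random variables with values in $[0,\sigma]$, where $\sigma=s_{\max}\in(0,1]$.
They arrive one at a time, and each is placed irrevocably on the basis of its distribution.
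A Bernoulli item $\Ber(p,s)$ equals its \emph{size} $s$ with probability $p$, in which case it is \emph{on}, and equals $0$ otherwise.

Fix $0<\alpha\le\frac12$. A set of items is \emph{viable} if its sum exceeds $1$ with probability at most $\alpha$.
An item \emph{fits} in a bin if the bin stays viable with it.
An \emph{Any-Fit} algorithm puts each item in an open bin in which it fits, and opens a bin only if there is none.
In particular, the union of two of its bins is never viable.
First Fit chooses the oldest possible bin, and Worst Fit chooses one of least expected load.

Let $\OPT$ be the least number of viable bins that hold the input.
The \emph{ratio} of an algorithm $\A$ is the infimum of all $R$ such that $\A$ uses at most $R\cdot\OPT+b$ bins, for some $b$ independent of the input.
We denote it by $R_\A$ for Bernoulli inputs and by $R^*_\A$ for arbitrary inputs, so $1\le R_\A\le R^*_\A$.

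For $s\in(0,1]$, let $\dn s=1/(\floor{1/s}+1)$ be the largest unit fraction strictly below $s$, and let $\dn0=0$.
Put $\phi(s)=s/(1+s)$. Then $\phi(s)\le\dn s\le s$, and $\phi(s)=\dn s$ when $s$ is a unit fraction.
Throughout the paper,
\begin{gather*}
L=\ln\frac1\alpha,\qquad k=\floor{\frac1\sigma},\qquad \rho=1-k\sigma,\\
u=\frac1{k+1},\qquad h=\frac1{k(k+1)},\qquad g=\frac1{(k+1)(k+2)}.
\end{gather*}
Thus $\rho$ is the space left by $k$ items of maximal size. We have $0\le\rho<u<\sigma\le u+h$, as well as $\dn\sigma=u$, $\dn u=u-g$ and $kh=u$.

\section{Traps}\label{sec:traps}

The adversary closes a bin with a few items that an optimal packing can store cheaply.
Consider a nonempty family of items $\Ber(p_i,s_i)$ with $s_i\le\sigma$ and $\sum_i s_i\le1$. Its \emph{cost} is
\[
\Big(1-\sum_i s_i\Big)+\sum_i s_i\min\big(1,\;p_i\alpha^{-\dn{s_i}}\big).
\]
The first term is the space left in the bin. The second measures the space that the items take when each is packed with copies of itself.
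The family is a \emph{trap} if $\prod_i p_i\ge\alpha$.

For example, the single item $\Ber(\alpha,1)$ is a trap of cost $\sqrt\alpha$. This is essentially the construction of~\cite{kr}.
For $\sigma=0.9$, the items $\Ber(\alpha^{31/44},0.9)$ and $\Ber(\alpha^{13/44},0.1)$ form a trap of cost $\alpha^{9/44}$, which will turn out to be optimal up to a constant factor.

Call a trap \emph{short} if it consists of $k$ identically distributed items of size $\sigma$ and at most two further items. We define:
\begin{itemize}
\item $\Delta_0$, the unique solution in $(0,1)$ of $\Delta_0=\alpha^{g+u\Delta_0}$;
\item $\Delta_1$, the infimum of the costs of short traps;
\item $\Delta=\min(\Delta_0,\Delta_1)$.
\end{itemize}

We record two estimates. The first is
\begin{equation}\label{eq:delta1}
\tfrac12\alpha^h\le\Delta_1\le\alpha^{u(u-\dn\rho)}.
\end{equation}
In a short trap, the items of size $\sigma$ have $p\ge\alpha^{1/k}$, so they cost at least $k\sigma\alpha^h\ge\frac12\alpha^h$.
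For the other inequality, let $D=\alpha^{u(u-\dn\rho)}$. Take $k$ items $\Ber(D\alpha^u,\sigma)$ and, if $\rho>0$, one item $\Ber(D\alpha^{\dn\rho},\rho)$.
They cost $D$, and they form a trap because $D^{k+1}\alpha^{ku+\dn\rho}=\alpha$.

The second estimate is
\begin{equation}\label{eq:small}
Luz\le\sqrt{z\alpha^{-g}}\qquad\text{for }0\le z\le g.
\end{equation}
Indeed, $u^2\le\frac32g$ gives $Lu\sqrt z\,\alpha^{g/2}\le\sqrt{3/2}\,Lg\,e^{-Lg/2}\le\sqrt{3/2}\cdot2/e<1$.

\section{Proof of the Lower Bound}\label{sec:lower}

We first justify the definition of cost, and then turn a trap into an input sequence.

\begin{lemma}\label{lem:copies}
Any $N$ Bernoulli items with probability $p$ and sizes at most $s$ can be packed into at most $6Ns\min(1,p\alpha^{-\dn s})+1$ viable bins.
\end{lemma}
\begin{proof}
Let $j=\floor{1/s}$ and $y=(j+1)\alpha^{\dn s}/(ep)$. Put $m=\max(j,\floor y)$ items in each bin.
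An overflow needs $j+1$ items to be on. This is impossible if $m=j$. Otherwise its probability is at most
\[
\binom m{j+1}p^{j+1}\le\Big(\frac{emp}{j+1}\Big)^{j+1}\le\alpha.
\]
From $m\ge(j+1)/2$, $m\ge y/2$ and $j+1>1/s$ we get $1/m\le2es\min(1,p\alpha^{-\dn s})$.
\qed\end{proof}

\begin{lemma}\label{lem:trap}
If there is a trap of cost $c$, then $R_\A\ge1/(6c)$ for every Any-Fit algorithm $\A$.
\end{lemma}
\begin{proof}
Let the trap be $\Ber(p_i,s_i)$, $i=1,\dots,n$. The cost is continuous in the $p_i$, so we may assume $\prod_ip_i>\alpha$.
Put $\epsilon_r=2^{-r}\min_is_i$.
The input has $N$ rounds. Round $r$ presents the items $\Ber(p_i,s_i-\epsilon_r)$, followed by deterministic \emph{fillers}, each of size at most $\sigma$, that bring the total size of the round to exactly $1$.

We show by induction that each round occupies its own bin.
Consider the bin of a round $r'<r$.
With an additional filler, it overflows whenever its $n$ trap items are on.
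With the $i$-th trap item of round $r$, it overflows whenever that item and the old trap items other than the $i$-th are on, because $\epsilon_r<\epsilon_{r'}$.
Both events have probability $\prod_ip_i>\alpha$, so no item of round $r$ fits in an earlier bin.
The first item of the round opens a bin, and all the others fit in it. Hence $\A$ uses $N$ bins.

The fillers have total size at most $N(1-\sum_is_i)+1$. Deterministic items of total size $S$ need at most $2S+1$ bins.
Applying Lemma~\ref{lem:copies} for each $i$, we get $\OPT\le6cN+n+3$. Now let $N\to\infty$.
\qed\end{proof}

\begin{theorem}\label{th:lower}
For all $\alpha\le\frac12$ and $\sigma\le1$, every Any-Fit algorithm $\A$ has $R_\A\ge1/(18\Delta)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:trap} gives $R_\A\ge1/(6\Delta_1)$. As $R_\A\ge1$, it remains to find a trap of cost at most $3\Delta_0$ when $\Delta_0<\frac12$.

If $\Delta_0\le g$, take $k+1$ items $\Ber(\alpha^u,u)$. They cost $\alpha^g=\Delta_0e^{Lu\Delta_0}$. This is at most $e\Delta_0$, by~\eqref{eq:small} and $\Delta_0\le\alpha^g$.

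If $\Delta_0>g$, write $1-\Delta_0-g=mu+x$ with an integer $0\le m\le k$ and $0<x\le u$.
Take $m$ items of size $u$ and one of size $x$, with probabilities $p_i=\Delta_0\alpha^{\dn{s_i}}$.
They cost at most $2\Delta_0+g\le3\Delta_0$. They form a trap because
\[
\sum_i\dn{s_i}\le1-\Delta_0-(m+1)g
\qquad\text{and}\qquad
\Delta_0^{m+1}\ge\alpha^{(m+1)g+\Delta_0}.
\]
\qed\end{proof}

\section{Approximation Ratio}\label{sec:upper}

In this section items have arbitrary distributions. We assign weights to them so that viable sets have bounded weight (Section~\ref{sec:weights}) and sets of weight at most $\Delta/1000$ are viable (Section~\ref{sec:light}).

\subsection{The weight of a viable bin}\label{sec:weights}

Call a nondecreasing function $a$ on $[0,1]$ with $a(0)=0$ \emph{admissible} if
\[
s_1\ge\dots\ge s_m\ \text{ and }\ s_1+\dots+s_{m-1}\le1
\quad\Longrightarrow\quad\sum_{i=1}^ma(s_i)\le1.
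\]
The function $\phi$ is admissible, because $\sum_i\phi(s_i)\le(\sum_is_i)/(1+s_m)\le1$.
For a unit fraction $v$, let $\chi_v(s)=v$ if $s>v$, and $\chi_v(s)=0$ otherwise.
It is admissible, because at most $1/v-1$ of $s_1,\dots,s_{m-1}$ exceed $v$. We also put $\chi_0=0$.

Given an admissible $a$ and an item $X$ with law $\mu$, let $\theta_a(X)$ be the least $\theta\ge0$ with $\E[\alpha^{-a(X)};X>\theta]\le1$.
For this $\theta$ we have $\E[\alpha^{-a(X)};X\ge\theta]\ge1$.
The \emph{inflated} item $\tilde X$ has the law $\tilde\mu$ that equals $\alpha^{-a(s)}\mu(ds)$ on $s>\theta$ and puts the remaining mass at $\theta$.
Then $\tilde\mu\le\alpha^{-a}\mu$ as measures, and $\tilde X$ stochastically dominates $X$.
Define $w_a(X)=\E\tilde X$. Clearly
\begin{equation}\label{eq:theta}
\theta_a(X)\le w_a(X),\qquad \E\big[X\alpha^{-a(X)};X>\theta_a(X)\big]\le w_a(X).
\end{equation}
For $X\sim\Ber(p,s)$, the weight is $w_a(X)=s\min(1,p\alpha^{-a(s)})$.

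\begin{lemma}\label{lem:inflate}
If $a$ is admissible and the inflated items are taken independent, then $\P(\sum_iX_i>1)\ge\alpha\,\P(\sum_i\tilde X_i>1)$.
\end{lemma}
\begin{proof}
For a vector $x$ with sum above $1$, rank the coordinates by decreasing value, breaking ties by index.
Let $J(x)$ be the shortest initial segment of this ranking with sum above $1$.

Fix a set $I$. The event $J(x)=I$ consists of two conditions.
First, $x_I$ lies in the set $E_I$ of vectors whose sum exceeds $1$, but does not once the last-ranked coordinate is removed.
Second, each $x_i$ with $i\notin I$ is ranked after that coordinate, that is, it lies in a lower half-line $H_i(x_I)$. Hence
\[
\P(J(X)=I)=\int_{E_I}\prod_{i\notin I}\mu_i(H_i(x_I))\prod_{i\in I}\mu_i(dx_i).
\]
Domination gives $\mu_i(H_i)\ge\tilde\mu_i(H_i)$. Also $\mu_i\ge\alpha^a\tilde\mu_i$, and $\sum_{i\in I}a(x_i)\le1$ on $E_I$.
So $\P(J(X)=I)\ge\alpha\P(J(\tilde X)=I)$, and we sum over $I$.
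\qed\end{proof}

\begin{lemma}\label{lem:viable}
If $a$ is admissible, every viable set has total $w_a$-weight at most $9$.
\end{lemma}
\begin{proof}
Each weight is at most $1$, so a set of weight above $9$ contains two disjoint subsets of weight at least $4$.
If a subset has weight $m\ge4$, its inflated sum has mean $m$ and variance at most $m$.
By Cantelli's inequality, this sum is at most $1$ with probability at most $m/(m+(m-1)^2)<\frac13$.
By Lemma~\ref{lem:inflate}, each subset overflows with probability at least $\frac23\alpha$.
The whole set then overflows with probability at least $1-(1-\frac23\alpha)^2>\alpha$.
\qed\end{proof}

\subsection{Sets of small weight}\label{sec:light}

Let $W\in(0,1)$, and let $v$ be $0$ or a unit fraction. Define
\begin{gather*}
w=w_\phi+w_{\chi_u}+w_{\chi_v},\qquad a=\max(\phi,\chi_u,\chi_v),\\
K=(k+1)/W,\qquad t(s)=La(s)+\ln(1+Ks).
\end{gather*}
By Lemma~\ref{lem:viable}, the total $w$-weight of an input is at most $27\,\OPT$.
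The next lemma is a Chernoff bound in which the linear exponent is replaced by $t$.

\begin{lemma}\label{lem:chernoff}
Suppose that $\sum_it(s_i)\ge T$ whenever $s_i\in[0,\sigma']$ and $\sum_is_i>1-W$.
Then a set of items with values in $[0,\sigma']$ and total $w$-weight at most $W$ overflows with probability at most $\exp(LW+k+1-T)$.
\end{lemma}
\begin{proof}
Let $\theta_i$ be the largest of the three thresholds of the item $X_i$. Put $Z_i=X_i$ if $X_i>\theta_i$, and $Z_i=0$ otherwise.
By~\eqref{eq:theta}, $\sum_i\theta_i\le W$ and $\sum_i\E[Z_i\alpha^{-a(Z_i)}]\le W$.
An overflow thus implies $\sum_iZ_i>1-W$, and so $\sum_it(Z_i)\ge T$.
Since $a(s)\le s$,
\[
e^{t(s)}-1=\alpha^{-a(s)}\big(Ks+1-e^{-La(s)}\big)\le(K+L)\,s\,\alpha^{-a(s)}.
\]
By independence, $\E\exp(\sum_it(Z_i))\le\exp((K+L)W)$. Markov's inequality completes the proof.
\qed\end{proof}

What remains is a deterministic inequality, proved in the appendix. It expresses that no combination of sizes is much more dangerous than those in Theorem~\ref{th:lower}.

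\begin{lemma}\label{lem:main}
Let $W=\Delta/1000$, $x=\max(\rho-W,0)$ and $v=\dn x$.
If $s_i\in[0,\sigma]$ and $\sum_is_i>1-W$, then $\sum_it(s_i)\ge L+LW+k+2$.
\end{lemma}

\begin{theorem}\label{th:upper}
For all $\alpha\le\frac12$ and $\sigma\le1$, every Any-Fit algorithm $\A$ packs independent items with values in $[0,\sigma]$ into at most $54000\,\OPT/\Delta+1$ bins. Consequently,
\[
\frac1{18\Delta}\le R_\A\le R^*_\A\le\frac{54000}{\Delta}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:chernoff} and~\ref{lem:main}, a set of weight at most $W=\Delta/1000$ overflows with probability at most $\alpha/e$.
Any two bins of $\A$ therefore weigh more than $W$ together, so all bins but one weigh more than $W/2$.
The total weight is at most $27\,\OPT$.
\qed\end{proof}

Computing an overflow probability exactly is \#P-hard~\cite{bursty}, but the upper bound does not require it.
The proof applies to any test that accepts only viable bins and accepts all bins with overflow probability at most $\alpha/e$.

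An \emph{effective size} maps each item distribution to $[0,1]$ so that sets of total effective size at most $1$ are viable. The items are then packed as deterministic ones.

\begin{corollary}\label{cor:effective}
The best ratio achievable with a single effective size is $\Theta(1/\Delta)$, with absolute constants.
\end{corollary}
\begin{proof}
For the upper bound, run First Fit on the effective sizes $\min(1,w/W)$. They are valid because single items are viable and items of weight $0$ vanish almost surely.
For the lower bound, add a filler of size $\epsilon_r$ to round $r$ in Lemma~\ref{lem:trap}. This raises $\OPT$ by at most one.
No round is viable now, so the total effective size exceeds $N$. The proof of Theorem~\ref{th:lower} then applies unchanged.
\qed\end{proof}

\section{Dependence on the overflow probability and the item size}\label{sec:alpha}

We now evaluate $\Delta$, first for a fixed size limit.

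\begin{theorem}\label{th:exponent}
Fix $\sigma\in(0,1]$. As $\alpha\to0$, every Any-Fit algorithm has ratio $\Theta(\alpha^{-\gamma})$, with constants depending on $\sigma$, where
\[
\gamma=\begin{cases}
\dfrac1{k(k+1)}&\text{if }\sigma=1/k,\\[3mm]
\dfrac1{k+1}\max\left(\dfrac1{k+2},\ \dfrac1{k+1}-\dfrac1{\floor{1/(1-k\sigma)}+1}\right)&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
We show that $\Delta=\Theta(\alpha^\gamma)$. Since $L\Delta_0\le L\alpha^g\to0$, we have $\Delta_0\sim\alpha^g$.
If $\rho=0$, a short trap has no further items, so $\Delta_1=\alpha^h$, and $h>g$.

Let $\rho>0$, so that $\gamma=\max(g,u(u-\dn\rho))$.
By~\eqref{eq:delta1}, it suffices to show that every short trap has cost $c=\Omega(\alpha^\gamma)$.
Put $\kappa=(\rho-\dn\rho)/2$. Then $0<\kappa\le\dn\rho$, and we may assume $c<\kappa$.
Each item of size $s\ge\kappa$ then has probability at most $(c/\kappa)\alpha^{\dn s}$.
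The further items have total size at least $\rho-c\ge\dn\rho+\kappa$.

If one of them is larger than $\dn\rho$, the trap condition gives $\alpha\le(c/\kappa)^{k+1}\alpha^{ku+\dn\rho}$, so $c\ge\kappa\alpha^\gamma$.
Otherwise there are two, with sizes $y_1,y_2\ge\kappa$. As $\phi$ is subadditive, $\dn{y_1}+\dn{y_2}\ge\phi(\dn\rho)\ge\dn\rho-g$.
The trap condition now gives $(c/\kappa)^{k+2}\ge\alpha^{u-\dn\rho+g}\ge\alpha^{(k+2)\gamma}$.
\qed\end{proof}

For instance, $\gamma=\frac16$ on the whole interval $\frac12\le\sigma<\frac56$.
For $j\ge6$ and $1-\frac1j\le\sigma<1-\frac1{j+1}$, we get $\gamma=\frac14-\frac1{2j+2}$.
These steps approach $\frac14$, and $\gamma$ jumps to $\frac12$ at $\sigma=1$.
A similar staircase lies below every unit fraction.

Because the constants in Theorem~\ref{th:upper} are absolute, we can also let $\sigma$ shrink with $\alpha$.

\begin{corollary}\label{cor:small}
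The ratio of an Any-Fit algorithm is bounded over a set of pairs $(\alpha,\sigma)$ if and only if $\sigma L$ is bounded over that set.
If $\sigma^2L\le1$, the ratio is $\Theta\big(1+\sigma L/\ln(2+\sigma L)\big)$, with absolute constants.
\end{corollary}
\begin{proof}
The number $r=1/\Delta_0$ satisfies $r\ln r=rLg+Lu$, and $\sigma/2\le u<\sigma$. So a bound on the ratio bounds $\sigma L$.
Conversely, $\Delta_0\ge\alpha^{2\sigma}$, and $\Delta_1\ge\frac12\alpha^\sigma$ by~\eqref{eq:delta1}.
If $\sigma^2L\le1$, then $Lh\le2$ and $Lg\le1$. Hence $\Delta_1=\Theta(1)$ and $r(\ln r-1)\le Lu\le r\ln r$, which gives the formula.
\qed\end{proof}

In the setting of~\cite[Theorem~2]{kr} we can also determine the leading constant, which does depend on the algorithm.

\begin{theorem}\label{th:constant}
Let $\sigma=1$ and $\alpha\to0$. On Bernoulli items, every Any-Fit algorithm $\A$ satisfies
\[
\sqrt{2/\alpha}-1\le R_\A\le2\sqrt{2/\alpha}+\O(\alpha^{-1/3}).
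\]
Up to $\O(\alpha^{-1/3})$, First Fit attains the lower bound and Worst Fit attains the upper bound.
\end{theorem}
\begin{proof}
{\bf Lower bounds:}
Any $m=\lfloor\sqrt{2\alpha}/p\rfloor$ items with probability $p$ are viable, since $\binom m2p^2\le\alpha$.
Use the input of Lemma~\ref{lem:trap} for the trap $\Ber(p,1)$ with $p>\alpha$. All fillers fit in one bin, so $R_\A\ge m$. Now let $p\downarrow\alpha$.

For Worst Fit, take $p$ slightly above $1-\sqrt{1-\alpha}=\alpha/2+\O(\alpha^2)$. In round $r$, present $\Ber(p,1)$ and then a filler of size $2^{-r}$.
The first item opens a bin, as it would give an earlier bin the overflow probability $2p-p^2>\alpha$.
The filler fits in the new bin, which has the least expected load.
So each round takes one bin, and the ratio is at least $m=2\sqrt{2/\alpha}-\O(1)$.

{\bf Upper bounds:}
Use the weight $w$ with $v=0$, and put $\tau=\alpha^{1/3}$.
Call a bin of $\A$ \emph{light} if it weighs at most $\tau$. There are at most $27\,\OPT/\tau$ other bins.
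Call an item \emph{big} if its size exceeds $\frac12$, and \emph{small} otherwise.
Let $\lambda(S)$ be the sum of the probabilities of the big items in a set $S$.
The term $w_{\chi_{1/2}}$ shows that $\lambda(\B)\le2\tau\sqrt\alpha$ for a light bin $\B$.

Apply Lemma~\ref{lem:chernoff} with $W=2\tau$ and $\sigma'=\frac12$ to the small items of two light bins.
By concavity, $t(s)\ge2s(L/3+\ln(1/W))$ on $[0,\frac12]$, so we can take $T=2(1-W)(L/3+\ln(1/W))$.
These items therefore overflow with probability at most $\epsilon\alpha$, where $\epsilon=\O(\tau)$.
Thus, for every subset $S$ of the union of two light bins,
\begin{equation}\label{eq:union}
\P(S\text{ overflows})\le\lambda(S)+\epsilon\alpha.
\end{equation}

Next, take a viable set of big items from light bins, with probabilities summing to $\lambda\le1$.
Exactly two of them are on with probability at least $\frac12\lambda(\lambda-2\tau\sqrt\alpha)(1-\lambda)$, and this cannot exceed $\alpha$.
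For small $\alpha$ this excludes $\lambda\in(2\sqrt\alpha,3\sqrt\alpha]$, and by passing to subsets it excludes every larger sum.
It then gives $\lambda\le(1+\O(\tau))\sqrt{2\alpha}$. Summing over the bins of an optimal packing,
\begin{equation}\label{eq:rate}
\sum_{\B\text{ light}}\lambda(\B)\le(1+\O(\tau))\sqrt{2\alpha}\;\OPT.
\end{equation}
By~\eqref{eq:union}, all light bins but one have $\lambda(\B)>(1-\epsilon)\alpha/2$. With~\eqref{eq:rate}, this proves the general upper bound.

For First Fit, let $\B$ be the first light bin with $\lambda(\B)\le(1-\epsilon)\alpha$, if there is one.
A later light bin contains no small item, since by~\eqref{eq:union} that item would have fitted in $\B$.
Two light bins with only big items overflow together with probability at most $(4\tau\sqrt\alpha)^2/2\le\alpha$.
Hence at most one light bin follows $\B$.
All light bins but two therefore have $\lambda>(1-\epsilon)\alpha$, which saves the factor~$2$.
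\qed\end{proof}

\section{Comparison with RPAP and RPAPC}\label{sec:rpap}

Both algorithms of~\cite{kr} split Bernoulli items into finitely many groups and pack each group separately.
Items with $p>p_{\max}$ are \emph{confident}. Of the others, those with $s\le s_{\min}$ form one group, and the rest are grouped by $\floor{1/s}$.
We use the parameters prescribed in~\cite[Section~6.2]{kr}:
\[
p_{\max}=\frac{u\lambda_k}{1+u\lambda_k},\qquad 0<s_{\min}\le\frac{\alpha(1-p_{\max})^2}{p_{\max}},
\]
where $\P(\Poi(\lambda_k)>k)=\alpha$. For fixed $\sigma$ and $\alpha\to0$, we have $s_{\min}\to0$ and $p_{\max}\sim c_k\alpha^u$, with $c_k=u((k+1)!)^u<1$.

RPAP packs confident items by their sizes. Its ratio is at most $2\frac{1+\alpha}{1-\alpha}/p_{\max}$~\cite[Theorem~1 and Eq.~5]{kr}.
RPAPC also accepts an item when a numerical estimate shows that the bin stays viable.
By \emph{exact RPAPC} we mean the version in which this estimate is exact, that is, First Fit within each group.

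\begin{theorem}\label{th:rpap}
With these parameters, RPAP has ratio at least $1/p_{\max}$.
For fixed $\sigma$ and $\alpha\to0$, RPAP has ratio $\Theta(\alpha^{-1/(k+1)})$, and exact RPAPC has ratio $\Theta(\alpha^{-1/((k+1)(k+2))})$.
\end{theorem}
\begin{proof}
For $p>p_{\max}$, RPAP puts at most $n$ items $\Ber(p,1/n)$ in a bin.
By the law of large numbers, $(1-o(1))n/p$ of them are viable as $n\to\infty$.
Letting $p\downarrow p_{\max}$ proves the claims about RPAP.

Consider the input of Lemma~\ref{lem:trap} for the trap of $k+1$ items $\Ber(\alpha^u,u)$.
For small $\alpha$ all its items are confident, so exact RPAPC acts as First Fit. Its ratio is therefore at least $\alpha^{-g}/6$.

For the upper bound, let $w'$ be the weight used in Theorem~\ref{th:upper} for the size limit $u$, and weigh items by $w'+w_{\chi_u}$.
The input weighs at most $36\,\OPT$, so it suffices to show that a non-viable subset of a group weighs $\Omega(\alpha^g)$.
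If all its sizes are at most $u$, this follows from the proofs of Theorems~\ref{th:upper} and~\ref{th:exponent} for the limit $u$.
If it has a confident item larger than $u$, that item weighs at least $u\min(1,p_{\max}\alpha^{-u})=\Omega(1)$.
In the remaining case, all its sizes lie in $(u,\sigma]$.
An overflow then needs $k+1$ items to be on, so $\sum_ip_i>\alpha^u$ and the weight is at least $u$.
\qed\end{proof}

\begin{table}[t]
\centering
\caption{Exact exponents of $1/\alpha$ in the ratio, for the size limits simulated in~\cite{kr}.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccccc}
\hline
$s_{\max}$ & $1$ & $0.75$ & $0.5$ & $0.33$ & $0.25$\\
\hline
RPAP & $1/2$ & $1/2$ & $1/3$ & $1/4$ & $1/5$\\
every Any-Fit & $1/2$ & $1/6$ & $1/6$ & $97/1616$ & $1/20$\\
exact RPAPC & $1/6$ & $1/6$ & $1/12$ & $1/20$ & $1/30$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares the exponents. For every $\sigma<1$ we have $\gamma<1/(k+1)$, so Any-Fit is polynomially better than RPAP.
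For $\sigma=1$ we have $1/p_{\max}\sim\sqrt{2/\alpha}$, so RPAP does not beat First Fit even in the leading constant. In that case exact RPAPC is polynomially better than both.

\section{Conclusions}

Every Any-Fit algorithm for SBP has ratio $\Theta(1/\Delta)$, and Bernoulli items are its worst case up to an absolute constant.
The $\Omega(\alpha^{-1/2})$ bound of~\cite{kr} is tight for $s_{\max}=1$, and the exponent falls below $1/4$ under any smaller fixed limit.

We have not optimized the constant in Theorem~\ref{th:upper}. At the values of $\alpha$ simulated in~\cite{kr}, the guarantee for RPAP is numerically smaller, so our comparison is asymptotic.
It also does not cover the implementations in~\cite{kr} that round sizes to a fixed grid or tune the parameters.
The leading constant of First Fit for $s_{\max}<1$ remains open.

\section{Appendix}

Let $G(z)=z-\phi(z)=z^2/(1+z)$. For $z\ge0$ this function is convex, with $0\le G'\le1$, and $G(u)=g$.

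\begin{lemma}\label{lem:psi}
For $0\le d\le h$ and $0\le m\le k-1$,
\[
\psi(m,d):=md+(k-m)g+G(u-md)\le\max\big((k+1)g,\;kd\big).
\]
\end{lemma}
\begin{proof}
The function $\psi$ is convex in $m$ and $\psi(0,d)=(k+1)g$, so we may take $m=k-1$.
The derivative in $d$ then lies in $[0,k-1]$. It therefore suffices to check $d_*=1/(k(k+2))$, where the two terms of the maximum agree.
With $N=k(k+1)(k+2)$, we have $u-(k-1)d_*=(2k+1)/N$. Since $2k(2k+1)\le N$,
\[
G\Big(\frac{2k+1}N\Big)=\frac{(2k+1)^2}{N(N+2k+1)}\le\frac1N=d_*-g.
\]
Hence $\psi(k-1,d_*)\le kd_*$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:main}]
Write $T=\sum_it(s_i)$, $\ell=\ln(1/W)$ and $d=\sigma-u$. Then $0<d\le h$ and $kd=u-\rho$.
The definition of $\Delta_0$ and the bound~\eqref{eq:delta1} give
\begin{equation}\label{eq:ell}
\ell\ge6+Lg+1000LuW,\qquad \ell\ge6+Lukd.
\end{equation}
The function $f(s)=L\phi(s)+\ln(1+Ks)$ is concave and increasing, with $f(0)=0$ and $f\le t$.
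We use the following consequence of concavity. If numbers $y_i\in[0,b]$ sum to at least $nb+y$, where $n\ge0$ is an integer and $0\le y\le b$, then
\begin{equation}\label{eq:merge}
\sum_if(y_i)\ge nf(b)+f(y).
\end{equation}

First suppose that $W\ge g$. For $s\le1/k$ we have $f(s)\ge ksf(1/k)\ge ks(Lu+\ell)$.
Using $k(u+g)=1-2g$, $ku\ge\frac12$ and~\eqref{eq:ell}, we obtain
\[
T\ge(1-W)k(Lu+\ell)\ge(1-W)(L+6k+498LW)\ge L+LW+k+2.
\]

From now on $W<g$. As $W\le\alpha^g/1000$, inequality~\eqref{eq:small} gives $LW\le k$. It therefore suffices to prove $T\ge L+2k+2$.
Let $m$ be the number of $s_i$ that exceed $u$. Each of them contributes at least $Lu+\ell$ to $T$.

{\bf Case $m\ge k+1$:} Here $T\ge L+(k+1)\ell$, which is enough.

{\bf Case $m\le k-1$:} Put $z=u-md$, so that $h\le z\le u$.
The other $s_i$ lie in $[0,u]$ and sum to at least $(k-m)u+z-W$. Moreover,
\[
\frac{z-W}u\ge\frac{h-g}u=\frac2{k(k+2)}\ge e^{-k}.
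\]
Thus $f(z-W)\ge L\phi(z)-LW+\ell-k$. Also $f(u)\ge L(u-g)+\ell$. By~\eqref{eq:merge},
\begin{align*}
T&\ge L\big(mu+(k-m)(u-g)+\phi(z)\big)+(k+1)\ell-2k\\
&=L\big(1-\psi(m,d)\big)+(k+1)\ell-2k.
\end{align*}
Lemma~\ref{lem:psi} and~\eqref{eq:ell} give $(k+1)\ell\ge6(k+1)+L\psi(m,d)$. Hence $T\ge L+4k+6$.

{\bf Case $m=k$:} The other $s_i$ sum to at least $x$. Let $T'$ be their contribution to $T$, and put $t^*(y)=L\dn y+\ln(1+Ky)$.
We claim that $x$ is a sum of at most two positive numbers $y_i$ such that
\begin{equation}\label{eq:split}
T'\ge\sum_it^*(y_i)-(k+1).
\end{equation}
For $x=0$, take the empty sum. Otherwise $v=\dn x=1/j$ with $j\ge k+2$, and $y=x-v$ satisfies $0<y\le1/(j(j-1))\le\min(v,g)$.

If one of the other $s_i$ exceeds $v$, then $a(s_i)\ge v$. As $\ln(1+Ks)$ is subadditive, we get $T'\ge t^*(x)$.
If none does,~\eqref{eq:merge} gives
\[
T'\ge f(v)+f(y)\ge t^*(v)+t^*(y)-Ly^2.
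\]
This proves~\eqref{eq:split} unless $Ly^2>k+1$.
In that case $y\le g$ implies $Lg\ge(k+1)^2$, so $\sqrt{Lg}\ge(k+3)/2$.
Since $\ell\ge Lg$ and $(k+1)^3\ge1/g$, we also have $Ky\ge e^{Lg}/\sqrt{Lg}$. Therefore
\[
f(y)\ge Lg-\sqrt{Lg}\ge Lg\,\frac{k+1}{k+3}=\frac L{(k+2)(k+3)}\ge L(v-\dn v).
\]
Together with $x\le2v$, this gives $T'\ge f(v)+f(y)\ge t^*(x)-\ln2$. The claim follows.

Now consider $k$ items $\Ber(500W\alpha^u,\sigma)$ together with the items $\Ber(e^{-t^*(y_i)},y_i)$.
Their sizes leave free space $\rho-x\le W$, so they cost at most $W+500W+2/K\le502W<\Delta_1$.
By the definition of $\Delta_1$, they are not a trap. The product of their probabilities is thus below $\alpha$, that is,
\[
k(Lu+\ell-\ln500)+\sum_it^*(y_i)>L.
\]
With~\eqref{eq:split} and $\ln500>6$, we conclude that $T>L+6k-(k+1)\ge L+2k+2$.
\qed\end{proof}

\end{document}
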